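\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[algoruled,linesnumbered]{algorithm2e}

\newcommand{\TP}{\ensuremath{\mathrm{TP}_{\mathcal A}}}
\newcommand{\items}{\mathcal I}
\newcommand{\classes}{\mathcal C}
\newcommand{\out}{\mathcal S_2}
\newcommand{\cmp}{\mathcal S^\star}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\UB}{\mathit{UB}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Tight 2-Approximation Guarantee\\
for the Bin Packing Problem with Setups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the two-phase algorithm of Baldacci, Ciccarelli, Coniglio, Dose and
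Furini for the \emph{Bin Packing Problem with Setups} (BPPS). They proved that
it never pays more than twice the optimum, provided that no two bins of any of
its class-wise packings can be merged. We give a short proof of this theorem
under the same hypothesis. We pair the bins of the output, giving priority to
bins that share a class, and keep from each such pair only the items of the
shared class. The resulting sets are all too heavy for one bin, yet they
activate no class more often than an optimal solution does. One comparison of
total loads then finishes the proof, with no distinction between small and
large classes and no case analysis. The argument also gives a slightly sharper
bound: if the items fit into $k$ bins, the algorithm opens at most $2k-1$, and
this is attained for every $k$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a nonempty set $\items$ of $n$ \emph{items}, with positive integer
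weights $w_i$, to be packed into \emph{bins} of integer capacity $d$ and cost
$r>0$ each. The set $\items$ is the disjoint union of nonempty \emph{classes}
$\items_c$, $c\in\classes$. Class $c$ comes with an integer \emph{setup weight}
$s_c\ge0$ and a \emph{setup cost} $f_c\ge0$, and it is \emph{active} in every
set of items that meets $\items_c$. The \emph{weight} and the \emph{load} of a
set $S\subseteq\items$ are, respectively,
\[
w(S):=\sum_{i\in S}w_i
\qquad\text{and}\qquad
\ell(S):=w(S)+\sum_{c\text{ active in }S}s_c .
\]
We call $S$ a \emph{packing pattern} if $\ell(S)\le d$, and \emph{overloaded}
otherwise. Every single item is assumed to form a packing pattern.

For a family $\mathcal F$ of pairwise disjoint sets of items, let
$q_c(\mathcal F)$ count the members of $\mathcal F$ in which $c$ is active. The
feasible solutions to the \emph{Bin Packing Problem with Setups} (BPPS) are the
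partitions $\mathcal S$ of $\items$ into nonempty packing patterns, and the goal
is to minimize
\begin{equation}\label{eq:cost}
\UB(\mathcal S):=r\,|\mathcal S|+\sum_{c\in\classes}f_c\,q_c(\mathcal S).
\end{equation}
We write $\opt(I)$ for the minimum on an instance $I$. Setting all $s_c$ and
$f_c$ to zero gives the classical \emph{Bin Packing Problem} (BPP).

The BPPS is due to \citet{BaldacciA}, who study its integer programming
formulations. Their Minimum Classes Inequalities and Minimum Bins Inequality
express the two volume bounds on which our proof rests. By analyzing a
purpose-built solution, they also show that the strengthened linear relaxation
has value at least half the optimum. Volume bounds of the same kind are used in
scheduling with batch setup times \citep{DeppertJansen19}. Another related
subject is the price of clustering \citep{Azar19,Epstein21}, which concerns
class-wise packing without setups and without merging. In that setting, the
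loss is at most a factor $2$ if every class needs at least two bins.

The closest work is that of \citet{BaldacciB}. Their algorithm \TP{} runs a BPP
algorithm $\mathcal A$ on each class and then merges bins for as long as
possible. The first version of their paper gave the factor $2\alpha$ for an
$\alpha$-approximation algorithm $\mathcal A$. The main result of the revised
version, Theorem~4.3, gives the factor $2$ whenever no two bins returned by
$\mathcal A$ can be merged. Its proof divides the classes into small and large
ones, and bounds the number of bins of a large class by averaging over all
pairs of them. It then divides the output into the bins that contain a large
class and those that do not, and applies a second averaging to the latter. The
cases in which there is at most one bin of the second kind are treated
separately.

We know of no other proof of that theorem, and the purpose of this paper is to
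give a simpler one. We start from the textbook analysis of Next Fit, which
groups bins in pairs. What we add is a rule for choosing the pairs and for
discarding some of their items, so that no setup weight is counted too often.
The rule treats all classes alike and replaces all the steps just listed.

Section~\ref{sec:classical} recalls the classical pairing argument and explains
how setup weights obstruct it. Section~\ref{sec:main} describes \TP{}, proves
the guarantee, and derives its tightness and its refinement for setup costs.
Section~\ref{sec:conclusions} contains closing remarks.

\section{Classical BPP algorithms and the pairing argument}\label{sec:classical}

In this section, we fix the terminology and recall the argument that we are
going to extend. The \emph{absolute worst-case performance ratio} of an
algorithm is the supremum, over all instances, of the cost of its solution
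divided by the optimum. An \emph{$\alpha$-approximation algorithm} is a
polynomial-time algorithm for which this ratio is at most $\alpha$. The
following notion is taken from \citet{BaldacciB}.

\begin{definition}\label{def:maximal}
A feasible solution to a BPP instance with capacity $\hat d$ is \emph{pairwise
merge-maximal} if $w(S)+w(S')>\hat d$ for any two distinct patterns $S,S'$ in it.
\end{definition}

Optimal BPP solutions have this property, since a merge would save a bin. So do
the solutions of \emph{Any Fit} algorithms, which start a bin only for an item
that fits nowhere else: of any two bins, the first item of the later one does
not fit into the earlier one. This covers First Fit, Best Fit and Worst Fit,
with or without sorting.

Suppose that a BPP instance can be packed into $k$ bins. Group the bins of a
pairwise merge-maximal solution in pairs, with at most one left over. Each pair
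weighs more than $\hat d$, while all items together weigh at most $k\hat d$.
There are thus at most $k-1$ pairs, and at most $2k-1$ bins. Applied to
consecutive bins, this is the standard analysis of Next Fit; see
\citet{Johnson73} and \citet{CoffmanGareyJohnson97}.

In the BPPS, the total load depends on how the items are grouped. For a family
$\mathcal F$ of pairwise disjoint sets of items,
\begin{equation}\label{eq:load}
\sum_{S\in\mathcal F}\ell(S)\le w(\items)+\sum_{c\in\classes}s_c\,q_c(\mathcal F),
\qquad\text{with equality if $\mathcal F$ covers $\items$.}
\end{equation}
Arbitrary pairs of bins may activate a class more often than an optimal solution
does, so their total load need not be a lower bound on its load. To restore the
argument, we need overloaded sets that activate each class sparingly.

\section{Approximation via class-wise pairing}\label{sec:main}

In this section, we construct such sets from the output of \TP{}, which is
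restated in Algorithm~\ref{alg:TP}. Throughout, $\mathcal A$ is a BPP algorithm
whose solutions are always pairwise merge-maximal. Nothing is assumed about its
running time, or about the order of the merges in Phase~2.

\medskip
\begin{algorithm}[H]
\caption{The algorithm \TP{} of \citet{BaldacciB}}\label{alg:TP}
\tcp{Phase 1}
\ForEach{$c\in\classes$}{
  use $\mathcal A$ to pack $\items_c$ into bins of capacity $d-s_c$\;
}
let $\mathcal S$ be the family of all patterns so obtained\;
\tcp{Phase 2}
\While{two distinct members of $\mathcal S$ have a union of load at most $d$}{
  replace two such members by their union\;
}
\Return $\out:=\mathcal S$\;
\end{algorithm}
\medskip

Both phases create only sets of load at most $d$, so $\out$ is a feasible
solution. For any two distinct patterns $S,S'\in\out$, the following hold.
\begin{itemize}
\item[(P1)] The set $S\cup S'$ is overloaded.
\item[(P2)] If $c$ is active in both $S$ and $S'$, then already
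$(S\cup S')\cap\items_c$ is overloaded.
\end{itemize}
Property (P1) is the stopping condition of Phase~2. For (P2), note that $S$ and
$S'$ are unions of Phase~1 patterns, so each contains a Phase~1 pattern of class
$c$. These two patterns are distinct, and by Definition~\ref{def:maximal} they
weigh more than $d-s_c$ together.

These two properties are all that the main theorem needs from the algorithm.

\begin{theorem}\label{thm:main}
Let $\mathcal A$ be a BPP algorithm whose solutions are always pairwise
merge-maximal, and let $\out$ be an output of \TP{} on a BPPS instance $I$. For
every feasible solution $\cmp$ to $I$,
\begin{equation}\label{eq:main}
q_c(\out)\le 2q_c(\cmp)-1\quad\text{for all }c\in\classes,
\qquad\text{and}\qquad
|\out|\le 2|\cmp|-1 .
\end{equation}
In particular,
\[
\UB(\out)\le 2\,\opt(I)-r-\sum_{c\in\classes}f_c<2\,\opt(I).
\]
\end{theorem}

\begin{proof}
The solution $\cmp$ splits $\items_c$ into $q_c(\cmp)\ge1$ parts of weight at
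most $d-s_c$, whereas an overloaded subset of $\items_c$ weighs more than
$d-s_c$. Hence
\begin{equation}\label{eq:class}
\items_c\text{ contains at most }q_c(\cmp)-1
\text{ pairwise disjoint overloaded sets.}
\end{equation}
Group the patterns of $\out$ in which $c$ is active in pairs, with at most one
left over. By (P2) and~\eqref{eq:class} there are at most $q_c(\cmp)-1$ pairs,
which proves the first inequality in~\eqref{eq:main}.

For the second, pair the patterns of $\out$ afresh in two rounds, recording one
set for each pair.
\begin{quote}
\emph{Round 1.} As long as some class $c$ is active in two unpaired patterns $S$
and $S'$, pair them and record $(S\cup S')\cap\items_c$.

\emph{Round 2.} Pair the remaining patterns arbitrarily, with at most one left
over, and record the union of each pair.
\end{quote}
The recorded sets form a family $\mathcal T$ of pairwise disjoint sets, all
overloaded by (P1) and (P2). A class $c$ is active in at most $q_c(\cmp)-1$ sets
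from Round~1, by~\eqref{eq:class}, because these sets lie inside $\items_c$. It
is active in at most one set from Round~2, because no two patterns that remain
after Round~1 share a class. Thus $q_c(\mathcal T)\le q_c(\cmp)$ for every $c$,
and~\eqref{eq:load} gives
\begin{equation}\label{eq:compare}
\sum_{T\in\mathcal T}\ell(T)
\le w(\items)+\sum_{c\in\classes}s_c\,q_c(\cmp)
=\sum_{S\in\cmp}\ell(S)
\le d\,|\cmp| .
\end{equation}
Every term on the left exceeds $d$, so $|\mathcal T|\le|\cmp|-1$. Therefore
$|\out|\le2|\mathcal T|+1\le2|\cmp|-1$.

The cost bound follows by taking $\cmp$ optimal and substituting~\eqref{eq:main}
into~\eqref{eq:cost}.
\end{proof}

To illustrate the two rounds, take $d=10$, unit setup weights, item weights
$(5,5,5,3,4)$, and classes $\{1,2,3\}$, $\{4\}$, $\{5\}$. One possible output
consists of $\{1,4\}$, $\{2\}$, $\{3\}$ and $\{5\}$. Round~1 may pair the first
two patterns, in which case it discards item~$4$ and records $\{1,2\}$. Round~2
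then records $\{3,5\}$. Both sets have load $11$. The first class is active in
both, and every feasible solution also activates it at least twice, because
$\{1,2\}$ is overloaded. So every feasible solution has total load at least $22$
and needs at least three bins.

\medskip

Phase~2 makes fewer than $n$ merges, each found by testing at most $n^2$ pairs.
We therefore recover the algorithmic statement of \citet[Corollary~4.4]{BaldacciB}.

\begin{corollary}\label{cor:poly}
If $\mathcal A$ is as in Theorem~\ref{thm:main} and takes polynomial time, then
\TP{} is a $2$-approximation algorithm for the BPPS.
\end{corollary}

We next show that the bound on the number of bins is exact. The construction is
that of \citet[Proposition~4.5]{BaldacciB}, which gives $2k-2$ bins against an
optimum of $k$. We only adjust its parameters to gain one more bin.

\begin{proposition}\label{prop:tight}
Let $\mathcal A$ be as in Theorem~\ref{thm:main}. For every integer $k\ge1$ there
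is an instance with optimal value $k$ on which \TP{} opens $2k-1$ bins, at cost
$2k-1$. Hence the absolute worst-case performance ratio of \TP{} equals $2$.
\end{proposition}

\begin{proof}
Let $r=1$ and $d=4k^2-1$. Take $2k-1$ classes, each with $2k^2$ items of weight
$1$, setup weight $1$ and setup cost $0$. A whole class has load $2k^2+1\le d$,
so pairwise merge-maximality forces $\mathcal A$ to put it into a single bin. Two
whole classes have load $4k^2+2>d$, so Phase~2 merges nothing and $|\out|=2k-1$.

On the other hand, a bin holding $2k$ items of every class has load
$(2k-1)(2k+1)=d$, and $k$ such bins hold all items. By~\eqref{eq:main}, no
feasible solution has fewer bins. The ratio on this instance is $2-1/k$, which
tends to the upper bound $2$ of Theorem~\ref{thm:main}.
\end{proof}

In particular, the ratio is $2$ when $\mathcal A$ is exact or is an Any Fit
algorithm. A more accurate $\mathcal A$ does help with the setup costs, as
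observed by \citet[Corollary~4.7]{BaldacciB}. Combining their observation with
Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:refined}
Let $\mathcal A$ be as in Theorem~\ref{thm:main}, with absolute worst-case
performance ratio at most $\alpha$ for the BPP. For every feasible solution $\cmp$,
\[
\UB(\out)\le r\,\bigl(2|\cmp|-1\bigr)+\alpha\sum_{c\in\classes}f_c\,q_c(\cmp).
\]
\end{corollary}

\begin{proof}
The restriction of $\cmp$ to $\items_c$ is a packing into $q_c(\cmp)$ bins of
capacity $d-s_c$, so Phase~1 creates at most $\alpha\,q_c(\cmp)$ patterns of
class $c$. A merge cannot increase the number of patterns in which $c$ is active.
Hence $q_c(\out)\le\alpha\,q_c(\cmp)$, and the claim follows from~\eqref{eq:cost}
and~\eqref{eq:main}.
\end{proof}

Finally, the guarantee holds against a lower bound that can be read off the input.

\begin{remark}\label{rem:lp}
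The proof of Theorem~\ref{thm:main} uses $\cmp$ only through the positive
integers $q_c=q_c(\cmp)$ and $k=|\cmp|$, and only through the inequalities
$w(\items_c)\le q_c(d-s_c)$ and $w(\items)+\sum_c s_cq_c\le dk$, which
yield~\eqref{eq:class} and~\eqref{eq:compare}. These inequalities remain true if
$q_c$ and $k$ are replaced by
\[
\gamma_c:=\left\lceil\frac{w(\items_c)}{d-s_c}\right\rceil
\qquad\text{and}\qquad
\check k:=\left\lceil\frac{w(\items)+\sum_{c\in\classes}s_c\gamma_c}{d}\right\rceil ,
\]
the right-hand sides of the Minimum Classes and Minimum Bins Inequalities of
\citet{BaldacciA}. Hence $q_c(\out)\le2\gamma_c-1$ and $|\out|\le2\check k-1$,
and $\UB(\out)$ is less than twice their lower bound
$r\check k+\sum_c f_c\gamma_c$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We showed that the factor $2$ for the two-phase algorithm of \citet{BaldacciB}
follows from the classical pairing argument, once bins that share a class are
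paired first and reduced to that class. The first round leaves at least one
activation of every class to spare, and the second round needs at most one. The
proof covers every pairwise merge-maximal Phase~1 algorithm and every merging
order. It also lowers the bound on the number of bins from $2k$ to the exact
value $2k-1$.

We have not addressed the question, raised by \citet{BaldacciB}, of whether some
polynomial-time algorithm for the BPPS has ratio below $2$. By
Proposition~\ref{prop:tight}, such an algorithm must sometimes split a class that
fits into a single bin.

\appendix
\section{Notation summary}\label{app:notation}

The main symbols are collected in Table~\ref{tab:notation}.

\begin{table}[ht]
\centering\small
\caption{Main symbols}\label{tab:notation}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$d$, $r$ & Capacity and cost of a bin\\
$\items$, $\classes$, $\items_c$ & Items, classes, and items of class $c$\\
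$s_c$, $f_c$ & Weight and cost of one setup of class $c$\\
$w(S)$, $\ell(S)$ & Weight of $S$ without and with its setups\\
$q_c(\mathcal F)$ & Number of members of $\mathcal F$ that meet $\items_c$\\
$\UB(\mathcal S)$, $\opt(I)$ & Cost of $\mathcal S$, and minimum cost on $I$\\
$\out$, $\cmp$ & Output of \TP{}, and the feasible solution it is compared with\\
$\mathcal T$ & Overloaded sets recorded in the two rounds\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
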